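# Estimating a Causal Order from Quadratic Aggregates of Large, Randomly Connected Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each group of variables by its mean can destroy the causal structure among the groups. We ask whether some other fixed aggregate preserves it. We consider linear acyclic models with a fixed number of groups, each of size proportional to $n$, connection matrices with independent zero-mean sub-Gaussian entries, and disturbances satisfying moment bounds. As $n$ grows, the *mean squares* of the groups follow a scalar linear model on the same graph. No other average of a continuous, polynomially bounded function does so, up to affine changes. Inner products between observations carry more information. Under faithfulness, they give the Markov equivalence class from a number of observations that does not grow with $n$. For almost all connection strengths, they give the whole graph from $O(n^{1/3})$ observations, even for Gaussian data. There are Gaussian models in this class for which no method using $o(n^{1/3})$ observations beats guessing within the equivalence class.

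## 1 Introduction

Causal questions often concern groups of variables, such as the voxels in each of several brain regions. Practitioners usually reduce each group to its mean and then apply a method for scalar variables [1–3]. Entner and Hoyer [4] argued against this practice. In a chain $\mathcal X\to\mathcal Y\to\mathcal Z$, the mean of $\mathcal Y$ need not screen off the other two means, and in their simulations DirectLiNGAM on the means performed at about chance level. They therefore worked with the full vectors, at the price of regressions that become unreliable when the groups are large and the observations few.

Later work has studied how aggregation fails [5], when linear aggregates are valid [6,7], and how to tune an aggregate against the data [8]. We ask whether some *fixed* aggregate is correct when the connection matrices are generic, as postulated by the Trace Method [9], one of the approaches extended in [4]. We model generic matrices by independent zero-mean entries. Under the assumptions of Section 2, the answer has three parts.

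1. The mean squares asymptotically follow a scalar linear model on the true graph (Theorem 1). Among averages, this property singles them out (Theorem 2).
2. The Gram matrices of the groups determine the graph from $O(n^{1/3})$ observations, provided an explicit condition holds. It holds for almost all connection strengths (Lemma 2 and Theorem 3). The disturbances need not be non-Gaussian, and may be dependent within groups.
3. The exponent $1/3$ is optimal over this class of models, even for methods that see the full data (Theorem 4).

The closest small-sample guarantees we know are those for the Trace Method. They concern two groups and a sample size proportional to $n$, and they treat either the noise-free case [10] or separate terms of the statistic [11]. They allow a general spectrum for the connection matrix, which we do not.

Several of our tools are borrowed. The propagation of norms and Gram matrices through random weights is familiar from wide neural networks [12,13]. Aben et al. [14] combined partial RV coefficients with the PC algorithm, and Theorem 3(a) justifies a variant of their procedure. We also use the cycle estimators of Kong and Valiant [15], the idea of ancestor regression [16], and the Gaussian approximation of Wishart matrices [17,18].

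## 2 Model and Problem Statement

We use the model of [4]. Group $g=1,\dots,G$ is a random vector $x_g\in\mathbb R^{n_g}$, and
$$
x_g=\sum_h B_{gh}x_h+e_g, \tag{1}
$$
where $B_{gh}=0$ unless $h\to g$ is an edge of a directed acyclic graph (DAG) $\mathcal D$. The disturbances $e_g$ are independent across groups, with mean zero and covariance matrices $\Omega_g$.

We fix $G$ and a constant $L\ge1$, and let $n\to\infty$. Write $c_g=n/n_g$ and $\tau(M)=\operatorname{tr}(M)/n$. Our assumptions are as follows.

**(A1)** Each $c_g$ lies in $[1/L,L]$. For each edge $h\to g$, the entries of $B_{gh}$ have mean zero, sub-Gaussian norm at most $L/\sqrt n$, and variance $\beta_{gh}/n_g$, where $\beta_{gh}\in[1/L,L]$. All entries are independent of each other and of the disturbances.

**(A2)** $\mathbb E(u^Te_g)^4\le L$ for all unit vectors $u$, and $\omega_g:=\tau(\Omega_g)\ge1/L$.

Assumption (A1) allows sparse matrices with a fixed fraction of nonzero entries, similar to those simulated in [4]. Assumption (A2) allows singular $\Omega_g$.

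We call $\beta_{gh}$ the *gain* of the edge, set $\beta_{gh}=0$ for non-edges, and put $A=(I-\beta)^{-1}$. Thus $A_{jg}\neq0$ exactly when $g=j$ or $g$ is an ancestor of $j$.

The matrices $B=(B_{gh})$ are drawn once. We then receive $m$ independent observations, which form the columns of the data matrices $X_g\in\mathbb R^{n_g\times m}$. The task is to recover $\mathcal D$ from aggregates, each computed from a single group.

Probabilities refer to both $B$ and the data. Constants $C$ and the terms $o(1)$ and $O_P(\cdot)$ are uniform over all models with the given $G$ and $L$, and the given margin $\eta$ where one appears.

## 3 Method

We first identify the appropriate aggregate (Section 3.1). We then derive a criterion for exogeneity (Section 3.2), turn it into an algorithm (Section 3.3), and show that its sample size has the optimal order (Section 3.4). The proofs are in the appendix.

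### 3.1 Finding an Aggregate

**Definition 1.** The *energy* of group $g$ is $q_g=|x_g|^2/n$. Up to the factor $c_g$, this is the mean square of its variables.

**Theorem 1.** *Assume (A1), and define $\varepsilon_g$ by*
$$
q_g=\sum_h\beta_{gh}q_h+\varepsilon_g. \tag{2}
$$

*(a) If $\mathbb E|e_g|^4\le Ln^2$ for all $g$, then $\mathbb E(\varepsilon_g-|e_g|^2/n)^2\le C/n$.*

*(b) Assume (A2), and that $|e_g|$ is not constant for any group without parents. Given $B$, the correlations between distinct $\varepsilon_g$ are $O_P(n^{-1/2})$. If a set $U$ d-separates $i$ and $j$ in $\mathcal D$, then the partial correlation of $q_i$ and $q_j$ given $(q_g)_{g\in U}$ is also $O_P(n^{-1/2})$.*

Part (b) removes the difficulty with the chain described in the introduction. Part (a) is the usual concentration of norms under random matrices. It becomes useful for causal discovery when dependence within the groups makes the energies fluctuate by more than $n^{-1/2}$.

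**Corollary 1.** *In the setting of Theorem 1(a), let the gains be fixed. Suppose that $(|e_g|^2/n-a_{g,n})/\sigma_n$ converges in distribution to $\xi_g$ for each $g$, where $n\sigma_n^2\to\infty$. For every fixed $m$, the $m$ observations of $(q-Aa_n)/\sigma_n$ then converge jointly in distribution to $m$ independent observations of $y=\beta y+\xi$, with independent $\xi_g$.*

If the $\xi_g$ are non-Gaussian with finite variance, the limit is a standard LiNGAM [2]. Consider any procedure that is consistent for this limit, is unaffected by shifts and a common rescaling, and has almost surely locally constant output under the limit law. By the continuous mapping theorem, its error probability on the energies converges to its error probability on the scalar model. The sample size it needs therefore does not grow with $n$.

The next result shows that the square cannot be replaced by another function.

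**Theorem 2.** *Assume (A1) with $n_g=n$ and fixed gains satisfying $\sum_h\beta_{gh}<1$, and let $e_g\sim N(0,(1-\sum_h\beta_{gh})I)$. Let $f$ be continuous, non-constant and polynomially bounded, with coefficients $f_k$ in the orthonormal Hermite basis. Put $y_g=n^{-1/2}\sum_a f(x_{g,a})$. Then, in probability,*
$$
\operatorname{cov}(y\mid B)\to f_2^2\,AA^T+\nu I,\qquad \nu=f_1^2+\sum_{k\ge3}f_k^2. \tag{3}
$$
*For the chain $1\to2\to3$, the limit has $y_1$ correlated with $y_2$, and zero partial correlation between $y_1$ and $y_3$ given $y_2$, if and only if $f(t)=a+bt^2$ with $b\ne0$.*

At the level of covariances, every such average is a multiple of the energy plus measurement error. The ordinary mean has $f_2=0$ and retains only the measurement error.

### 3.2 Finding an Exogenous Group

For weakly dependent disturbances the energies may be nearly Gaussian, and Corollary 1 does not apply. The energies, however, are only the diagonal of the Gram matrix $Y_g=X_g^TX_g$, up to scale. We now use the remaining entries.

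Let $Y_g^\circ$ be $Y_g$ with its diagonal set to zero. For $m\ge3$, define
$$
\hat K_{ij}=\frac{\operatorname{tr}(Y_i^\circ Y_j^\circ)}{n\,m(m-1)},\qquad
\hat T_{ijk}=\frac{\operatorname{tr}(Y_i^\circ Y_j^\circ Y_k^\circ)}{n\,m(m-1)(m-2)}. \tag{4}
$$
These are second and third moments of the Gram matrices, with the trace in the role of the expectation. To describe their limits, put
$$
v=A\omega,\qquad p_g=\sum_h\beta_{gh}v_h,\qquad \Lambda_g=\Omega_g+c_gp_gI,
$$
$$
\gamma_g=c_gv_g,\qquad w_g=\tau(\Lambda_g^2),\qquad \kappa_g=\tau(\Lambda_g^3).
$$
Note that $\tau(\Lambda_g)=v_g$. Define
$$
K=A\operatorname{diag}(w)A^T,\qquad F=\beta K, \tag{5}
$$
$$
T_{ijk}=\sum_g\Big[\kappa_gA_{ig}A_{jg}A_{kg}+\gamma_g\big(A_{ig}A_{jg}F_{gk}+A_{ig}A_{kg}F_{gj}+A_{jg}A_{kg}F_{gi}\big)\Big]. \tag{6}
$$

**Lemma 1.** *Under (A1) and (A2), for every fixed $\delta>0$,*
$$
P\big(\max|\hat K-K|>\delta\big)\le\frac{C}{\delta^2m}+o(1),
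$$
$$
P\big(\max|\hat T-T|>\delta\big)\le\frac C{\delta^2}\Big(\frac1m+\frac n{m^3}\Big)+o(1).
$$

The matrix $K$ is the covariance of a scalar linear model on $\mathcal D$. The first term of (6) is the third moment that this model would have if its errors had third moments $\kappa_g$. Since $\kappa_g>0$, the Gram matrices behave like skewed variables even when the data are Gaussian.

The other terms of (6) would be absent for independent errors, so the residual independence criterion of [3,4] does not carry over. Following [16], we instead regress the square of one variable on all the variables. The coefficients are
$$
R_{ij}=\sum_h(K^{-1})_{ih}T_{hjj}. \tag{7}
$$

**Definition 2.** An edge $i\to j$ is *irreducible* if it is the only directed path from $i$ to $j$. For such an edge, let
$$
\theta_{ij}=\gamma_j+\frac{\beta_{ji}\kappa_i+2\gamma_iF_{ij}}{w_i}-\frac{\kappa_j+2\gamma_jF_{jj}}{w_j}.
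$$

**Lemma 2.** *Assume (A1) and (A2).*

*(a) If $i\neq j$ is not an ancestor of $j$, then $R_{ij}=0$.*

*(b) If $i\to j$ is irreducible, then $R_{ij}=\beta_{ji}\theta_{ij}$.*

*(c) Fix any admissible values, or limits of such values, of $c_g$ and $\tau(\Omega_g^k)$ for $k=1,2,3$. Then $\theta_{ij}$ is a rational function of the gains that is not identically zero. It is therefore nonzero for Lebesgue almost all gains.*

Every group with a parent has an irreducible incoming edge. Hence, for almost all gains, group $j$ is exogenous if and only if $R_{ij}=0$ for all $i\ne j$.

### 3.3 Estimating a Causal Order

As in [3,4], we repeatedly select an exogenous group and remove it. Because Lemma 2(a) covers all non-ancestors, nothing has to be regressed out between the steps.

> **Algorithm 1** (Ordering groups from their Gram matrices)
>
> 1. Compute $\hat K$ and $\hat T$ by (4), and obtain $\hat R$ from them as in (7).
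> 2. Set $U=\{1,\dots,G\}$ and start with an empty order.
> 3. While $U$ is not empty, find the $j\in U$ minimizing $\mu^{(j)}=\sum_{i\in U\setminus\{j\}}\hat R_{ij}^2$. Append it to the order and remove it from $U$.
> 4. For each $g$, with set of predecessors $J$, compute $\hat\beta_{gJ}=\hat K_{gJ}\hat K_{JJ}^{-1}$. Report the edges with $\hat\beta_{gh}>1/(2L)$.

For fixed $G$ the cost is $O(nm^2+m^3)$, and no matrix larger than $G\times G$ is inverted. Finding the order requires no tuning parameter.

**Theorem 3.** *Assume (A1) and (A2), and fix $\eta>0$.*

*(a) Suppose that every partial correlation of $K$ not forced to vanish by d-separation has absolute value at least $\eta$. Then the PC algorithm [1], applied to $\hat K$ with threshold $\eta/2$, returns the Markov equivalence class of $\mathcal D$ except with probability $C/m+o(1)$.*

*(b) Suppose that $|\theta_{ij}|\ge\eta$ for every irreducible edge. Then Algorithm 1 returns a correct causal order and the graph $\mathcal D$, except with probability*
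$$
C\Big(\frac1m+\frac n{m^3}\Big)+o(1).
$$

Part (b) does not need the faithfulness condition of part (a). If the quantities in Lemma 2(c) converge, then for almost all fixed gains the hypothesis of (b) holds for some $\eta>0$ and all large $n$.

### 3.4 Limits for Large Variable Sets with Few Observations

One might expect the full vectors to need fewer observations than their aggregates. In the worst case they do not. A *GOE matrix* is a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

**Theorem 4.** *Let $m^3/n\to0$.*

*(a) Assume (A1) with Gaussian entries. Let $e_g\sim N(0,O_g\Omega_gO_g^T)$, where the $O_g$ are independent uniformly random orthogonal matrices, drawn once. Suppose that each eigenvalue of $\Omega_g$ lies in $[1/L,L]$ and has multiplicity at least $n/L$. Then the joint law of the matrices $\tilde Y_g=(Y_g-nv_gI)/\sqrt n$ is within $o(1)$ in total variation of the law defined by*
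$$
\tilde Y_g=\sum_h\beta_{gh}\tilde Y_h+\sqrt{w_g}\,\Gamma_g, \tag{8}
$$
*where the $\Gamma_g$ are independent $m\times m$ GOE matrices.*

*(b) For every Markov equivalence class $\mathcal C$ there are $L$ and $\eta>0$ with the following property. For any estimator based on the full data, and even $n$, there is a model with graph in $\mathcal C$ whose graph is recovered with probability at most $1/|\mathcal C|+o(1)$. This model has $n_g=n$, Gaussian entries and Gaussian disturbances, and it satisfies the hypotheses of Theorem 3(b).*

Below the threshold, the Gram entries of these models are thus indistinguishable from observations of a scalar *Gaussian* model. For complete graphs, the case simulated in [4], the bound in (b) is $1/G!+o(1)$, the success rate of a random order.

## 4 Examples

We illustrate the two regimes by calculation, taking $n_g=n$ and Gaussian disturbances.

**A common signal in each group.** Let $e_g=\zeta_g+\phi_g\mathbf 1$, with independent $\zeta_g\sim N(0,I)$ and $\phi_g\sim N(0,1)$. This violates (A2) but satisfies the condition of Theorem 1(a). The mean of group $g$ is $\phi_g+O_P(n^{-1/2})$, so the means become independent whatever the graph is. In contrast, $|e_g|^2/n\to1+\phi_g^2$. By Corollary 1, the energies converge to a LiNGAM with shifted chi-square errors. This limit identifies the graph for all gains, although the data are jointly Gaussian given $B$.

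**Two groups with isotropic noise.** Let $1\to2$ have gain $b\in(0,1)$, with $\Omega_1=I$ and $\Omega_2=(1-b)I$. Then
$$
K=\begin{pmatrix}1&b\\ b&1+b^2\end{pmatrix},\qquad
(T_{111},T_{112},T_{122},T_{222})=(1,\;b,\;b+b^2,\;1+3b^2+b^3).
$$
Hence $R_{21}=0$ and $R_{12}=b^2(1-2b)$. Algorithm 1 succeeds with $O(n^{1/3})$ observations for every $b\ne1/2$. At $b=1/2$ both coefficients vanish, so the exceptional set in Lemma 2(c) can be nonempty.

We have not determined the optimal sample size on this exceptional set. Growing numbers of groups, structured connection matrices and performance on real data also remain to be studied.

## Appendix: Proofs

### A.1 Traces of the Covariance Blocks

Label the groups in a causal order. We write $a\approx b$ for $a-b=O_P(n^{-1/2})$, and $\|\cdot\|$ for the operator norm.

By the standard bound for sub-Gaussian matrices [19, Theorem 4.4.5], each $\|B_{gh}\|$ has bounded moments of every order. Moreover, all these norms are at most a constant $C_0$ outside an event of exponentially small probability. When they are, (A2) and Minkowski's inequality give
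$$
\mathbb E[(u^Tx)^4\mid B]\le C|u|^4,\qquad \mathbb E[|x|^4\mid B]\le Cn^2. \tag{9}
$$
In particular, $\Sigma=\operatorname{cov}(x\mid B)$ has bounded norm.

When treating group $g$, we write $x_g=B_gz+e_g$, where $z=(x_1,\dots,x_{g-1})$. Except in the proof of Theorem 1(a), we condition on the earlier connection matrices and assume that their norms are at most $C_0$.

Let $S$ be the covariance matrix of $z$, let $P_h$ be the coordinate projection onto group $h$, and put $D=\sum_h\beta_{gh}P_h$. The rows $b_a^T$ of $B_g$ are independent, with $\mathbb E\,b_ab_a^T=D/n_g$. Define
$$
Z(M)=B_gMB_g^T-c_g\tau(DM)I.
$$
The limits below are instances of asymptotic freeness [20]. We prove them directly to obtain a rate.

**Lemma 3.** *(a) For deterministic $M$, $\mathbb E(\operatorname{tr}Z(M))^2\le C\|M\|_F^2/n$.*

*(b) For deterministic $M_1,M_2,M_3,N$ of bounded norm, and $Z_l=Z(M_l)$,*
$$
\tau(Z_1N)\approx0,\qquad \tau(Z_1Z_2N)\approx c_g\tau(N)\,\tau(DM_1DM_2),
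$$
$$
\tau(Z_1Z_2Z_3)\approx\tau(DM_1DM_2DM_3).
$$

*Proof.* The entries of $b_a$ are independent and centered, with fourth moments at most $C/n^2$. The diagonal entries of $Z(M)$ are therefore independent and centered, with variances at most $C\|M\|_F^2/n^2$. This proves (a).

In (b), the same bound shows that the diagonal of $Z_l$ has Frobenius norm $O_P(1)$. Replacing $Z_l$ by its off-diagonal part $Z_l^\circ$ thus changes each normalized trace by $O_P(n^{-1/2})$. Independence of the rows gives
$$
\mathbb EZ_1^\circ=0,\qquad \mathbb EZ_1^\circ Z_2^\circ=\frac{n_g-1}{n_g^2}\operatorname{tr}(DM_1DM_2)\,I,
$$
$$
\mathbb E\operatorname{tr}(Z_1^\circ Z_2^\circ Z_3^\circ)=\frac{(n_g-1)(n_g-2)}{n_g^2}\operatorname{tr}(DM_1DM_2DM_3).
$$
So the expectations have the claimed values up to $O(1/n)$.

Resampling one row of $B_g$, to obtain $B_g'$, changes each $Z_l^\circ$ by a matrix of rank at most two. Each unnormalized trace then changes by at most $C(1+\|B_g\|+\|B_g'\|)^6$. By the Efron–Stein inequality, the normalized traces have variance $O(1/n)$. ∎

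Put $K^B_{ij}=\tau(\Sigma_{ij}\Sigma_{ji})$ and $T^B_{ijk}=\tau(\Sigma_{ij}\Sigma_{jk}\Sigma_{ki})$. Both are symmetric in their indices, by cyclicity of the trace and transposition.

**Lemma 4.** *Under (A1) and (A2), $\tau(\Sigma_{gg})\approx v_g$, $K^B\approx K$ and $T^B\approx T$.*

*Proof.* Regard these arrays as multilinear forms on $\mathbb R^G$, with standard basis $u_1,\dots,u_G$. Let $\beta_g$ be row $g$ of $\beta$, and put $r_g=u_g-\beta_g$. Let $a,b$ range over the span of $u_1,\dots,u_{g-1}$. Since $r_g^TA=u_g^T$ and $A$ is lower triangular, (5) and (6) give
$$
\begin{gathered}
K(r_g,a)=0,\qquad K(r_g,r_g)=w_g,\qquad T(r_g,a,b)=0,\\
T(r_g,r_g,a)=\gamma_gK(\beta_g,a),\qquad T(r_g,r_g,r_g)=\kappa_g.
\end{gathered} \tag{10}
$$
These relations determine $K$ and $T$ recursively. It suffices to verify them approximately for $K^B$ and $T^B$, for bounded $a,b$, by induction on $g$.

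By induction, $\tau(DS)\approx p_g$. Hence
$$
\Sigma_{gg}=B_gSB_g^T+\Omega_g=\Lambda_g+Z(S)+O_P(n^{-1/2})I,
$$
and so $\tau(\Sigma_{gg})\approx v_g$. With $P_a=\sum_ha_hP_h$, we also have
$$
B_gSP_aSB_g^T=c_gK^B(\beta_g,a)I+Z(SP_aS).
$$
Applying Lemma 3 to these expressions and their products yields
$$
\begin{aligned}
K^B(u_g,a)&=\tau(B_gSP_aSB_g^T)\approx K^B(\beta_g,a),\\
K^B(u_g,u_g)&=\tau(\Sigma_{gg}^2)\approx w_g+K^B(\beta_g,\beta_g),\\
T^B(u_g,a,b)&=\tau(B_gSP_aSP_bSB_g^T)\approx T^B(\beta_g,a,b),\\
T^B(u_g,u_g,a)&=\tau(\Sigma_{gg}B_gSP_aSB_g^T)\approx\gamma_gK^B(\beta_g,a)+T^B(\beta_g,\beta_g,a),\\
T^B(u_g,u_g,u_g)&=\tau(\Sigma_{gg}^3)\approx\kappa_g+3\gamma_gK^B(\beta_g,\beta_g)+T^B(\beta_g,\beta_g,\beta_g).
\end{aligned}
$$
Substituting $r_g=u_g-\beta_g$ gives (10) up to $O_P(n^{-1/2})$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Expanding $|x_g|^2$ gives
$$
n\varepsilon_g=\operatorname{tr}Z(zz^T)+2e_g^TB_gz+|e_g|^2. \tag{11}
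$$

*Part (a).* Condition on $z$ and $e_g$. By Lemma 3(a), the first term has second moment at most $C|z|^4/n$. The second term has second moment $4|e_g|^2z^TDz/n_g$. If $\mathbb Eq_h^2\le C$ for all $h<g$, both bounds have expectation $O(n)$. This proves the claim for $g$. By (2) it also gives $\mathbb Eq_g^2\le C$, which completes the induction.

Corollary 1 follows from $q=A\varepsilon$ and Slutsky's theorem.

*Part (b).* Let $h<g$. If $g$ has no parents, then $\varepsilon_g$ and $\varepsilon_h$ are independent. Suppose that $g$ has a parent, so that $p_g\ge L^{-2}$.

Given $B$, the middle term of (11) is uncorrelated with the other two, because $z$ and $e_g$ are independent and centered. Lemmas 3 and 4 therefore give
$$
\operatorname{var}(n\varepsilon_g\mid B)\ge4\operatorname{tr}(\Omega_gB_gSB_g^T)=4n\big(c_gp_g\omega_g+O_P(n^{-1/2})\big).
$$
In particular, with probability tending to one, all the errors have positive variance.

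Let $\varphi$ be $\varepsilon_h$ standardized to mean zero and variance one, and put $M=\mathbb E[\varphi zz^T\mid B]$. This matrix depends only on the earlier connection matrices. By (9) and the Cauchy–Schwarz inequality, $\|M\|\le C$. Hence, by Lemma 3(a),
$$
\operatorname{cov}(n\varepsilon_g,\varphi\mid B)=\operatorname{tr}Z(M)=O_P(1).
$$
The correlation of $\varepsilon_g$ and $\varepsilon_h$ is thus $O_P(n^{-1/2})$.

Let $\Delta$ be the diagonal part of $\operatorname{cov}(\varepsilon\mid B)$. For some $\rho=O_P(n^{-1/2})$ we have shown that
$$
(1-\rho)A\Delta A^T\preceq\operatorname{cov}(q\mid B)\preceq(1+\rho)A\Delta A^T.
$$
These inequalities pass to principal submatrices and to Schur complements. The matrix $A\Delta A^T$ is the covariance of a Gaussian linear model on $\mathcal D$, so its conditional covariance of $(i,j)$ given $U$ is diagonal. The corresponding partial correlation of the energies is therefore at most $\rho/(1-\rho)$ in absolute value. ∎

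### A.3 Proof of Theorem 2

Here $v_g=1$ and $\Lambda_g=I$, so $K=AA^T$. We first show that, in probability,
$$
\max_{a,a'}|(\Sigma-I)_{aa'}|\to0,\qquad \mathbf 1^T\Sigma_{gh}\mathbf 1/n\to\delta_{gh}. \tag{12}
$$

The off-diagonal entries added by group $g$ have the form $b_a^TSu$, with $u$ a coordinate vector, or $b_a^TSb_{a'}$, with $a\ne a'$. They are sub-Gaussian with norm $O(n^{-1/2})$. In the second case this holds conditionally on $b_{a'}$ whenever $|b_{a'}|\le C$, which fails with exponentially small probability.

The diagonal entries $b_a^TSb_a+\omega_g$ have mean $\tau(DS)+\omega_g\approx1$. By the Hanson–Wright inequality [19, Theorem 6.2.1], a deviation of any fixed size from this mean has exponentially small probability. A union bound proves the first claim.

For the second claim, the vector $d=B_g^T\mathbf 1/\sqrt n$ has independent centered entries, with covariance $D/n$ and sub-Gaussian norm $O(n^{-1/2})$. The same estimates give $d^TSu\to0$ for a fixed unit vector $u$, and $d^TSd+\omega_g\to1$. This proves (12).

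Let $\sigma_a$ and $\rho_{aa'}$ be the standard deviations and correlations of the variables given $B$. Let $f_k(\sigma)$ be the Hermite coefficients of $t\mapsto f(\sigma t)$. Mehler's formula gives
$$
\operatorname{cov}(y_g,y_h\mid B)=\frac1n\sum_{a\in g,\;a'\in h}\;\sum_{k\ge1}f_k(\sigma_a)f_k(\sigma_{a'})\rho_{aa'}^k.
$$
By dominated convergence, $(f_k(\sigma))_k\to(f_k)_k$ in $\ell^2$ as $\sigma\to1$. We treat the degrees separately.

- The terms with $k=1$ tend to $f_1^2\delta_{gh}$, by (12) and $\|\Sigma\|\le C$.
- The terms with $k=2$ sum to $(f_2^2+o_P(1))K^B_{gh}$, which tends to $f_2^2K_{gh}$.
- For $k\ge3$, the terms with $a=a'$ tend to $\delta_{gh}\sum_{k\ge3}f_k^2$. The others total at most $CK^B_{gh}\max_{a\ne a'}|\rho_{aa'}|$, which tends to zero.

This proves (3).

For the chain, $K_{12}>0$, $K_{13}>0$ and $K_{12}K_{23}=K_{13}K_{22}$. The limiting covariance of $y_1$ and $y_2$ is nonzero exactly when $f_2\ne0$. The limiting partial covariance of $y_1$ and $y_3$ given $y_2$ is
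$$
\frac{f_2^2K_{13}\,\nu}{f_2^2K_{22}+\nu}.
$$
Both requirements hold exactly when $f_2\neq0$ and $\nu=0$, that is, when $f(t)=a+bt^2$ with $b\ne0$. ∎

### A.4 Proof of Lemma 1

Fix $B$ such that (9) holds, and let $x,x',x''$ be independent observations. The statistic $\hat T_{ijk}$ averages
$$
\psi=n^{-1}(x^TP_ix')(x'^TP_jx'')(x''^TP_kx)
$$
over ordered triples of distinct observations. Its mean is $T^B_{ijk}$.

By (9), $\mathbb E(x^TMx')^4\le Cn^2$ whenever $\|M\|\le C$. Integrating over $x''$ first, and then using Cauchy–Schwarz,
$$
\mathbb E\psi^2\le Cn^{-2}\,\mathbb E\big[(x^TP_ix')^2|x|^2|x'|^2\big]\le Cn.
$$
The conditional expectation of $\psi$ given two of its arguments has the form $n^{-1}(x^TMx')(x'^TM'x)$, with $M,M'$ of bounded norm. Its second moment is at most $C$. By Jensen's inequality, the same bound holds given one argument.

Two terms of the average therefore have covariance at most $Cn$ if they share three observations, and at most $C$ if they share one or two. If they share none, they are independent. The fraction of pairs sharing exactly $r$ observations is $O(m^{-r})$. Hence
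$$
\operatorname{var}(\hat T_{ijk}\mid B)\le C(1/m+n/m^3).
$$

Similarly, $\hat K_{ij}$ averages $n^{-1}(x^TP_ix')(x'^TP_jx)$, which has mean $K^B_{ij}$ and bounded second moment. Thus $\operatorname{var}(\hat K_{ij}\mid B)\le C/m$. Chebyshev's inequality and Lemma 4 finish the proof. ∎

### A.5 Proof of Lemma 2

From (5), $(K^{-1}A)_{ig}=(\delta_{gi}-\beta_{gi})/w_g$ and $\sum_h(K^{-1})_{ih}F_{gh}=\beta_{gi}$. Substituting (6) into (7) gives
$$
R_{ij}=\sum_gA_{jg}\Big[\frac{\delta_{gi}-\beta_{gi}}{w_g}\big(\kappa_gA_{jg}+2\gamma_gF_{gj}\big)+\gamma_g\beta_{gi}A_{jg}\Big].
$$
A term can be nonzero only if $g$ is $i$ or a child of $i$, and $g$ is also $j$ or an ancestor of $j$. In (a) there is no such $g$. In (b) only $g=i$ and $g=j$ remain. Since $A_{ji}=\beta_{ji}$ and $A_{jj}=1$, their sum is $\beta_{ji}\theta_{ij}$.

For (c), every quantity in Definition 2 is a polynomial in the gains, with coefficients determined by the fixed values. Also $w_g>0$ for all nonnegative gains. Set all gains to zero except $\beta_{ji}=b$. Then $F_{ij}=0$ and $F_{jj}=b^2w_i$, so
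$$
\theta_{ij}=\gamma_j-\frac{\kappa_j}{w_j}+b\,\frac{\kappa_i}{w_i}-2b^2\,\frac{\gamma_jw_i}{w_j}.
$$
Let $\lambda\ge0$ follow the eigenvalue distribution of $\Omega_j$, or a subsequential limit of these distributions. It is bounded and has positive mean.

At $b=0$ we obtain $\theta_{ij}=\mathbb E\lambda-\mathbb E\lambda^3/\mathbb E\lambda^2$. If $\lambda$ is not constant, then $\operatorname{cov}(\lambda,\lambda^2)>0$ and this value is negative. If $\lambda$ is constant, then $\kappa_j/w_j=\gamma_j$ for every $b$. In that case $\theta_{ij}=b\kappa_i/w_i+O(b^2)$, which is positive for small $b>0$. ∎

### A.6 Proof of Theorem 3

The matrices $A$ and $A^{-1}$ are bounded, and $c_g\omega_g^2\le w_g\le C$. Hence the eigenvalues of $K$ lie in $[1/C,C]$, and $T$ is bounded. Partial correlations, regression coefficients and the $R_{ij}$ are therefore uniformly Lipschitz functions near $(K,T)$.

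Part (a) follows from Lemma 1 and the correctness of the PC algorithm when all its independence decisions are correct [1].

For (b), Lemma 1 shows that, outside an event of the stated probability, $\max|\hat R-R|<\eta/(2L\sqrt G)$. On the same event, all regression coefficients computed from $\hat K$ differ from those of $K$ by less than $1/(2L)$.

Suppose that the selections so far are correct, so that $U$ is closed under taking descendants. Consider $j\in U$.

- If $j$ has no parent in $U$, it has no ancestor in $U$. Lemma 2(a) gives $\sqrt{\mu^{(j)}}<\eta/(2L)$.
- Otherwise, let $i$ be the last parent of $j$ in $U$. A longer path from $i$ to $j$ would pass through a later parent in $U$, so $i\to j$ is irreducible. Lemma 2(b) gives $|R_{ij}|\ge\eta/L$, and hence $\sqrt{\mu^{(j)}}>\eta/(2L)$.

The next selection is therefore correct. By (5), regression under $K$ on the predecessors in any causal order returns the gains. Thus Step 4 returns $\mathcal D$. ∎

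### A.7 Proof of Theorem 4

Let $W(d,M)$ be the law of $\sum_{a=1}^d\xi_a\xi_a^T$ for independent $\xi_a\sim N(0,M)$ in $\mathbb R^m$. We use the following result [17, Theorem 4], also proved in [18]:

> If $d/m^3\to\infty$, the total variation distance between $W(d,I)$ and the law of $dI+\sqrt d\,\Gamma$ tends to zero, where $\Gamma$ is an $m\times m$ GOE matrix.

*Part (a).* Condition on $X_1,\dots,X_{g-1}$ and $O_g$, but not on $B_g$. The rows of $O_g^TX_g$, expressed in an eigenbasis of $\Omega_g$, are independent centered Gaussian vectors. Their covariance matrices are $\lambda I+H$, where $\lambda$ runs through the eigenvalues of $\Lambda_g$ and
$$
H=\frac{\sqrt n}{n_g}\sum_h\beta_{gh}\tilde Y_h.
$$
Let $\lambda_l\ge1/L$ be the distinct eigenvalues, with multiplicities $d_l\ge n/L$. There are at most $L^2$ of them. Given the earlier Gram matrices, $Y_g$ is thus a sum of independent matrices with laws $W(d_l,\lambda_lI+H)$.

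Suppose that $\|H\|_F\le1/(2L)$, and put $M=\lambda_lI+H$. By the quoted result, $W(d_l,M)$ is within $o(1)$ of the law of $d_lM+\sqrt{d_l}\,M^{1/2}\Gamma M^{1/2}$, uniformly in $H$.

We next compare $M^{1/2}\Gamma M^{1/2}$ with $\lambda_l\Gamma$. The GOE is orthogonally invariant, so we may work in an eigenbasis of $H$, with eigenvalues $h_s$. Both matrices then have independent centered Gaussian entries on and above the diagonal. The ratios of their variances are
$$
r_{st}=(1+h_s/\lambda_l)(1+h_t/\lambda_l)\in[1/4,9/4].
$$
Their Kullback–Leibler divergence is
$$
\tfrac12\sum_{s\le t}(r_{st}-1-\log r_{st})\le C\sum_{s\le t}(h_s^2+h_t^2)\le Cm\|H\|_F^2.
$$
Apply Pinsker's inequality and sum over $l$, using $\sum_ld_l\lambda_l=nv_g$ and $\sum_ld_l\lambda_l^2=nw_g$. The conditional law of $Y_g$ is then within
$$
o(1)+C\sqrt m\,\|H\|_F \tag{13}
$$
of the law of $nv_gI+n_gH+\sqrt{nw_g}\,\Gamma_g$. This is the conditional law prescribed by (8).

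For values of the earlier matrices that are not Gram matrices, define the true conditional law to be the one in (8). With $C\ge2L$, the bound (13) then holds for all values, since it is trivial when $\|H\|_F>1/(2L)$.

The distance between the two joint laws is at most the sum over $g$ of the expectations of (13) under (8). Under that law, $\mathbb E\|H\|_F^2\le Cm^2/n$. The total is $o(1)+C\sqrt{m^3/n}$, which tends to zero.

*Part (b).* We construct one model for each graph in $\mathcal C$, all with the same $v$ and $K$.

Choose $\mathcal D\in\mathcal C$, give each edge a small gain $t>0$, and put $K=\frac54AA^T$. Then
$$
K=\tfrac54(I+tN)+O(t^2),
$$
where $N$ is the adjacency matrix of the skeleton.

The law $N(0,K)$ is Markov to every $\mathcal D'\in\mathcal C$. Hence $K=A'\operatorname{diag}(w')A'^T$, where $A'=(I-\beta')^{-1}$ and $\beta'$ holds the regression coefficients on the parents in $\mathcal D'$. All graphs in $\mathcal C$ share their skeleton. Therefore $\beta'_{gh}=t+O(t^2)$ on every edge of $\mathcal D'$, and $w'_g=\frac54+O(t^2)$.

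Let $\Lambda_g'$ have the two eigenvalues $1\pm\sqrt{w_g'-1}$, each with multiplicity $n/2$, and put
$$
\Omega'_g=\Lambda'_g-\Big(\sum_h\beta'_{gh}\Big)I.
$$
The model with gains $\beta'$ and covariances $\Omega'_g$ has $v_g=1$ and $w_g=w'_g$. Its matrix (5) is therefore $K$.

As $t\to0$, the eigenvalues of $\Omega'_g$ tend to $1/2$ and $3/2$, and every $\theta_{ij}$ tends to $1-\frac{7/4}{5/4}=-\frac25$. Fix $t$ small enough. With Gaussian entries and disturbances, all these models then satisfy the hypotheses of Theorem 3(b), with $\eta=1/5$ and some $L$. This remains true after any rotation of the $\Omega'_g$.

Rotate the covariances at random, as in (a). The Gaussian law (8) depends only on $K$. By (a), the laws of the Gram matrices in the $|\mathcal C|$ models are within $o(1)$ of each other.

In each model, the law of the data is invariant under $X_g\mapsto Q_gX_g$ for arbitrary orthogonal $Q_g$. Indeed, $Q_gB_{gh}Q_h^T$ and $Q_gO_g$ have the same joint law as $B_{gh}$ and $O_g$. If the $Q_g$ are independent and uniform, the conditional law of $(Q_gX_g)_g$ given the data depends only on the Gram matrices. The data can thus be generated from the Gram matrices by a rule common to all the models. So the laws $P_{\mathcal D'}$ of the full data are also within $o(1)$ of each other.

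For any estimator $\hat{\mathcal D}$, it follows that
$$
\sum_{\mathcal D'\in\mathcal C}P_{\mathcal D'}(\hat{\mathcal D}=\mathcal D')\le1+o(1).
$$
Hence some $\mathcal D'$, and some fixed value of the rotations $O_g$, give success probability at most $1/|\mathcal C|+o(1)$. ∎

## References

1. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
2. S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.
3. S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12, 2011.
4. D. Entner, P. O. Hoyer. Estimating a causal order among groups of variables in linear models. arXiv:1207.1977, 2012.
5. J. Wahl, U. Ninad, J. Runge. Foundations of causal discovery on groups of variables. arXiv:2306.07047, 2023.
6. P. K. Rubenstein et al. Causal consistency of structural equation models. *UAI*, 2017.
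7. R. Massidda, S. Magliacane, D. Bacciu. Learning causal abstractions of linear structural causal models. arXiv:2406.00394, 2024.
8. U. Ninad, J. Wahl, A. Gerhardus, J. Runge. Causal discovery on vector-valued variables and consistency-guided aggregation. arXiv:2505.10476, 2025.
9. D. Janzing, P. O. Hoyer, B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.
10. J. Zscheischler, D. Janzing, K. Zhang. Testing whether linear equations are causal: A free probability theory approach. *UAI*, 2011.
11. A. Jambulapati, H. Hasson, Y. Park, Y. Wang. Testing causality for high dimensional data. arXiv:2303.07774, 2023.
12. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NIPS*, 2016.
13. L. Aitchison, A. Yang, S. Ober. Deep kernel processes. *ICML*, 2021.
14. N. Aben et al. iTOP: Inferring the topology of omics data. *Bioinformatics* 34, 2018.
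15. W. Kong, G. Valiant. Spectrum estimation from samples. *Annals of Statistics* 45, 2017.
16. C. Schultheiss, P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika* 110, 2023.
17. S. Bubeck, J. Ding, R. Eldan, M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 2016. Theorem numbering as in arXiv:1411.5713.
18. T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability* 28, 2015.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae* 104, 1991.
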